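# A Sharp Convergence Criterion for Trust-region Methods with Randomly Capped Extended Nonmonotone Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extended nonmonotone technique lets the reference value of a trust-region method exceed the largest stored function value. We show that the convergence theorem published for it is false. We then cap its weight by independent copies of a random variable $\xi$, drawn after the trial step, and determine which laws of $\xi$ guarantee convergence. The answer depends on a number $V$ given by a scalar recursion. Assume Cauchy decrease, bounded model Hessians, and an objective that is bounded below and whose gradient is uniformly continuous near its level sets. If $V\le1$, then $\liminf\|g_k\|=0$ almost surely. The whole gradient sequence tends to zero if, in addition, $\mathbb P(\xi<1)>0$ or the steps are bounded by a multiple of the gradient norm. These conditions are also necessary for such a guarantee, provided the method can enlarge its radius. For Lipschitz gradients, the expected complexity is $O(\epsilon^{-2})$ if $V<1$, or if $V=1$ and the step bound holds. Some admissible caps have infinite mean, and no cooling schedule is needed.

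**Keywords:** Unconstrained optimization, Trust-region method, Nonmonotone technique, Randomized acceptance, Global convergence.

**Mathematics subject classification:** 90C30, 90C26, 65K05.

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$

where $f$ has a continuous gradient $g$. Write $f_k:=f(x_k)$ and $g_k:=g(x_k)$. A trust-region method [7] obtains a trial step $d_k$ by approximately solving

$$\min\ m_k(x_k+d):=f_k+g_k^Td+\tfrac12d^TB_kd\quad\text{s.t.}\quad\|d\|\le\delta_k.\tag{1.2}$$

It then compares the change in $f$ with the predicted reduction $p_k:=f_k-m_k(x_k+d_k)$.

Nonmonotone methods measure this change from a reference value. They go back to Grippo et al. [12] for line searches and to Deng et al. [8] for trust regions. With a memory length $n(k)\le N$, put

$$f_{l(k)}:=\max_{0\le j\le n(k)}f_{k-j},\qquad D_k:=f_{l(k)}-f_k,\qquad \widehat r_k:=\frac{f_k+w_kD_k-f(x_k+d_k)}{p_k}.\tag{1.3}$$

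The weight $w_k=0$ gives the monotone method and $w_k=1$ gives the max rule. Ahookhosh & Amini [1] take $w_k=\eta_k\in[0,\eta_{\max}]$ with $\eta_{\max}\le1$. Kimiaei, Esmaeili & Rahpeymaii [13] take

$$w_k=\widehat\eta_k:=\eta_k\,|f_{l(k)}/f_k|\qquad(\widehat\eta_k:=\eta_k\text{ if }f_k=0),\tag{1.4}$$

so that the weight may exceed one. Their main result [13, Theorems 3.8 and 3.9] asserts that $\|g_k\|\to0$ under standard assumptions, among them the step bound $\|d_k\|\le\sigma\|g_k\|$.

The theory known to us stands as follows.

- For reference values in $[f_k,f_{l(k)}]$, the proofs of $\|g_k\|\to0$ in [1, 2] use the step bound. Ulbrich [15] avoids it by giving every stored value a positive weight. Bounds of order $\epsilon^{-2}$ for the max rule are known for line searches [5] and, through merit functions, for direct search [9].
- Larger reference values $f_k+\nu_k$ are covered by the line-search theory of Grapiglia & Sachs [11]; see also [3]. It gives $\liminf\|g_k\|=0$ when the averages of the $\nu_k$ tend to zero, and $\|g_k\|\to0$ when $\nu_k=o(\|g_k\|^2)$. Their Metropolis-type rule meets such a condition through a cooling schedule.
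- The result of [13] would go beyond both, but it is false; see Example 2.1.

In this paper we show that weights above one can be allowed permanently, and we determine how often. We require $w_k\le\xi_k$, where $\xi_k$ is a fresh copy of a random variable $\xi$, drawn after $d_k$ is fixed. The law of $\xi$ and the memory determine an index $V$. Under assumptions (H0)–(H2) of Section 3, the almost sure guarantees are as follows.

| Cap | Without the step bound | With the step bound |
|---|---|---|
| $V\le1$ and $\mathbb P(\xi<1)>0$ | $g_k\to0$ | $g_k\to0$ |
| $V\le1$ and $\mathbb P(\xi<1)=0$ | $\liminf\Vert g_k\Vert=0$ only | $g_k\to0$ |
| $V>1$, radius can be enlarged | $f_k\to\infty$ is possible | $f_k\to\infty$ is possible |

Constant caps recover the known results for $w_k\le1$, and no constant above one is admissible. In contrast, let $U$ be uniform on $(0,1)$ and clear the memory after each rejected step. Then the cap $1/U$, which exceeds one almost surely and has infinite mean, is admissible. Under the step bound, the weight $\min\{\widehat\eta_k,1/U_k\}$ therefore yields the conclusion claimed in [13] almost surely, whatever the $\eta_k$.

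Random acceptance of uphill steps is the idea of simulated annealing [14]. Supermartingales were used for trust-region methods with random models in [4]. The recursion for $V$ resembles those of sequential posted pricing [6], where the law of $1/U$ is known as the equal-revenue distribution. To our knowledge, the criterion and the merit function behind it are new.

Section 2 gives the counterexample and the algorithm. Section 3 proves convergence and complexity, including results for the uncapped weight (1.4). Section 4 proves necessity, and Section 5 concludes.

## 2. Motivation and Algorithmic Structure

We first show that (1.4) needs a safeguard. The example uses a four-cycle of the secant method; such cycles are studied in [10].

**Example 2.1.** Let $a:=2+\sqrt5$, so that $a^2=4a+1$. Let $h$ be smooth and convex with $h(x)=|x|$ for $|x|\ge\frac12$, and put $f(x):=\frac12x^2+a\,h(x)$. This function is strongly convex and has a Lipschitz gradient.

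Run the method of [13] with the parameters of its experiments and with $n(k)=\min\{k,N\}$. In particular $\delta_0=10$, and $\eta_k=\frac12$ for $k\ge1$ while $|g_k|>10^{-2}$. In one dimension its BFGS update sets $B_k$ equal to the latest secant slope of $g$. Take $x_0=a$ and $B_0=2a/(a-1)$.

Since $g(a)=2a$, the first step leads to $1$. The secant slope between $a$ and $1$ is $1$, and $g(1)=1+a$, so the second step leads to $-a$. The next slope is $(1+3a)/(1+a)=B_0$. By symmetry, the steps follow the cycle

$$a,\ 1,\ -a,\ -1,\ a,\ \dots$$

All steps are shorter than $10$, and $p_k=3a+1$ for every $k$. Moreover $f(a)-f(1)=5a+1$, and at the points $\pm1$ we have $\widehat\eta_k=f(a)/(2f(1))>2$. Hence $\widehat r_k>1$ for all $k$, so every step is accepted and the radius stays at $10$.

All assumptions of [13] hold, but $|g_k|\ge1+a$ for all $k$. Thus Theorems 3.8 and 3.9 of [13] fail, as does Lemma 3.4(b) there.

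The cycle exists because every decrease can be undone with certainty. The following algorithm limits the probability of doing so. Here $\xi$ is a random variable with values in $[0,\infty)$.

> **Algorithm 1** (Trust-region method with a random cap)
>
> **(S.0)** Choose $x_0$, $\delta_0>0$, $0<\mu_1\le\mu_2\le\mu_3<1$, $0<\gamma_1\le\gamma_2<1\le\gamma_3$ and an integer $N\ge1$. Set $n(0):=0$ and $k:=0$.
>
> **(S.1)** If $g_k=0$, stop.
>
> **(S.2)** Choose a symmetric matrix $B_k$ and a trial step $d_k$ for (1.2).
>
> **(S.3)** Draw a copy $\xi_k$ of $\xi$ and choose $w_k\in[0,\xi_k]$. If $\widehat r_k\ge\mu_1$, set $x_{k+1}:=x_k+d_k$; otherwise set $x_{k+1}:=x_k$.
>
> **(S.4)** Choose an integer $n(k+1)\in[0,\min\{n(k)+1,N\}]$. In the *reset version*, take $n(k+1):=0$ whenever $\widehat r_k<\mu_1$.
>
> **(S.5)** Set
> $$\delta_{k+1}:=\begin{cases}\gamma_1\delta_k,&\widehat r_k<\mu_1,\\ \gamma_2\delta_k,&\mu_1\le\widehat r_k<\mu_2,\\ \delta_k,&\mu_2\le\widehat r_k<\mu_3,\\ \min\{\gamma_3\delta_k,\delta_0\},&\widehat r_k\ge\mu_3.\end{cases}$$
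> Increase $k$ by one and return to (S.1).

Without the reset requirement we speak of the *standard version*. Apart from the choice of $w_k$, it is the framework of [13]. Let $\mathcal S:=\{k:\widehat r_k\ge\mu_1\}$ be the set of successful iterations. If the algorithm stops, we regard all later iterations as unsuccessful.

Let $\mathcal F_k$ be the $\sigma$-field of the history up to and including (S.2) of iteration $k$. We require $\xi_k$ to be independent of $\mathcal F_k$. The matrices, steps, weights and memory lengths may depend on the past in any measurable way.

To define the index, put $q(t):=\mathbb P(\xi\ge t)$ and, for $t>0$ and $v\in[0,1]$,

$$\psi_v(t):=t-v\min\{t,1\},\qquad \Gamma_t(v):=v+q(t)\psi_v(t).$$

The function $\psi_v$ is nonnegative and convex, and it vanishes as $t\downarrow0$. The map $\Gamma_t$ is affine with slope in $[0,1]$. Set

$$v_0:=0,\qquad v_{j+1}:=\sup_{t>0}\Gamma_t(v_j)\quad\text{if }v_j\le1,\tag{2.1}$$

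and $v_{j+1}:=v_j$ once $v_j>1$. The *index* is

$$V:=v_N\quad\text{(standard version)},\qquad V:=v_1=\sup_{t>0}\,t\,q(t)\quad\text{(reset version)}.$$

Informally, $v_j$ is the largest expected amount that $j$ trial steps can regain after $f$ has dropped by one unit. Three cases are worth recording.

- If $\xi\equiv\theta\le1$, then $v_j=1-(1-\theta)^j$. If $\xi\equiv\theta>1$, then $V>1$.
- If $\xi=\eta/U$ with $\eta>0$, then $q(t)=\min\{1,\eta/t\}$, and $v_{j+1}=v_j+\eta$ while $v_j\le1$. In the standard version, $V\le1$ therefore means $\eta\le1/N$.
- In the reset version, $V\le1$ means that $\xi$ is stochastically no larger than $1/U$.

## 3. Convergence Theory

We use the following assumptions, with deterministic positive constants $\beta$, $M$ and $\sigma$.

**(H0)** $p_k\ge\beta\|g_k\|\min\{\delta_k,\|g_k\|/\|B_k\|\}$ for all $k$.

**(H1)** $f\in\mathcal C^1$, $f_*:=\inf f>-\infty$, and for every $c\ge f_0$,
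$$\omega_c(r):=\sup\{\|g(x+d)-g(x)\|:\ f(x)\le c,\ \|d\|\le r\}\to0\quad\text{as }r\to0.$$

**(H2)** $\|B_k\|\le M$ for all $k$.

**(H3)** $\|d_k\|\le\sigma\|g_k\|$ for all $k$.

Assumptions (H0), (H2) and (H3) are those of [13]. Assumption (H1) holds for a $\mathcal C^1$ function bounded below if its gradient is uniformly continuous or all its level sets are bounded. It needs no second derivatives. It refers to all level sets because the iterates may leave the initial one.

If $f_k\le c$, Taylor's formula gives

$$|f(x_k+d_k)-f_k+p_k|\le\|d_k\|\,e(\|d_k\|),\qquad e(r):=\omega_c(r)+\tfrac12Mr.\tag{3.1}$$

If $g$ is Lipschitz with constant $L$, we may take $e(r)=\kappa r$ with $\kappa:=(L+M)/2$. Assumptions (H0), (H2) and (H3) together give

$$p_k\ge\beta'\|d_k\|^2,\qquad\beta':=\frac\beta\sigma\min\Big\{1,\frac1{\sigma M}\Big\}.\tag{3.2}$$

Finally, with $\mu=\mu_1$,

$$f_{k+1}+\mu p_k\le f_k+\xi_kD_k\qquad\text{for all }k\in\mathcal S.\tag{3.3}$$

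The proofs below use the bound $w_k\le\xi_k$ only through (3.3), and they work for any fixed $\mu>0$.

The first lemma is classical; compare [7].

**Lemma 3.1.** *Suppose that (H0)–(H2) hold, and consider a run with $\sup_kf_k\le c$. For each $\epsilon>0$ there is $\bar\delta\in(0,\epsilon/M]$ such that:*

*(a) if $\|g_k\|\ge\epsilon$ and $\delta_k\le\bar\delta$, then $f_k-f(x_k+d_k)\ge\mu_2p_k$;*

*(b) if $\|g_j\|\ge\epsilon$ for $i\le j<k$, then $\delta_k\ge\min\{\delta_i,\gamma_1\bar\delta\}$.*

*In particular, $\mathcal S$ is infinite unless the algorithm stops.*

*Proof.* Choose $\bar\delta\le\epsilon/M$ with $e(\bar\delta)\le(1-\mu_2)\beta\epsilon$. In the situation of (a) we have $p_k\ge\beta\epsilon\delta_k$, so the right-hand side of (3.1) is at most $(1-\mu_2)p_k$. This proves (a).

Since $w_kD_k\ge0$, such an iteration has $\widehat r_k\ge\mu_2$ and does not reduce the radius. Any other iteration satisfies $\delta_{k+1}\ge\gamma_1\delta_k$. This gives (b).

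If $\mathcal S$ were finite and the algorithm did not stop, then $g_k$ would eventually be a nonzero constant while $\delta_k\to0$, contradicting (b). □

We now construct the merit function. Assume $V\le1$. For $0\le j\le N$, let $u_j:=v_j$ in the standard version and $u_j:=1-(1-v_1)^j$ in the reset version. Then $0=u_0\le\dots\le u_N\le1$. Put

$$c_0:=1-u_N,\qquad c_j:=u_{N+1-j}-u_{N-j}\quad(1\le j\le N).$$

These numbers are nonnegative and sum to one, and $c_0>0$ if $V<1$. Define

$$F_k^j:=\max_{0\le i\le\min\{j,n(k)\}}f_{k-i},\qquad\Phi_k:=\sum_{j=0}^Nc_jF_k^j.$$

Thus $f_k\le\Phi_k\le f_{l(k)}$ and $\Phi_0=f_0$.

**Lemma 3.2.** *Suppose that (H0)–(H2) hold and $V\le1$. There are integrable random variables $Y_k\ge\Phi_{k+1}$ with $\mathbb E[Y_k\mid\mathcal F_k]\le\Phi_k$ and*

$$Y_k\ge\max\{\Phi_{k+1}+c_0\mu p_k,\ f_{k+1}+\mu p_k\}\qquad\text{for }k\in\mathcal S.\tag{3.4}$$

*Proof.* Let

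$$\Psi(z):=c_0z+\sum_{j=1}^Nc_j\max\{z,F_k^{j-1}\}.$$

This function is convex and has slope at least $c_0$. It satisfies $\Psi(z)\ge z$, with equality for $z\ge f_{l(k)}$, and $\Psi(f_k)\le\Phi_k$. Since $n(k+1)\le n(k)+1$, we have $F_{k+1}^j\le\max\{f_{k+1},F_k^{j-1}\}$ for $j\ge1$. Hence $\Phi_{k+1}\le\Psi(f_{k+1})$.

Define

$$Y_k:=\begin{cases}\Psi(f_{k+1}+\mu p_k),&k\in\mathcal S,\\ \Psi(f_k),&k\notin\mathcal S,\ \text{standard version},\\ f_k,&k\notin\mathcal S,\ \text{reset version}.\end{cases}$$

In the last case $\Phi_{k+1}=f_k$. So $Y_k\ge\Phi_{k+1}$ always, and (3.4) holds. For each fixed $k$ these variables are bounded, because $\|x_k-x_0\|\le k\delta_0$.

It remains to bound the conditional expectation. Put $s:=f(x_k+d_k)+\mu p_k-f_k$ and $D:=D_k$; both are $\mathcal F_k$-measurable. If the algorithm has stopped, or $s\le0$, or $D=0$, then (3.3) and monotonicity give $Y_k\le\Psi(f_k)\le\Phi_k$.

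Otherwise let $t:=s/D>0$. By (3.3), success requires $\xi_k\ge t$, so its conditional probability is at most $q(t)$. The numbers $\pi_i:=(F_k^i-F_k^{i-1})/D$, $1\le i\le N$, are nonnegative and sum to one. Summation by parts gives

$$\Phi_k=f_k+D\sum_{i=1}^N\pi_iu_{N+1-i},\qquad\Psi(f_k)=f_k+Dv,\qquad v:=\sum_{i=1}^N\pi_iu_{N-i}\in[0,1].$$

Using convexity on $[f_k,f_k+D]$, and $\Psi(z)=z$ beyond this interval, we obtain

$$\Psi(f_k+s)\le f_k+D\,[v+\psi_v(t)].$$

In the standard version, since $\psi_v\ge0$ and $\Gamma_t$ is affine,

$$\mathbb E[Y_k\mid\mathcal F_k]-f_k\le D\,\Gamma_t(v)=D\sum_i\pi_i\Gamma_t(u_{N-i})\le D\sum_i\pi_iu_{N+1-i}=\Phi_k-f_k.$$

In the reset version we have $q(t)[v+\psi_v(t)]\le v+v_1(1-v)$. Indeed, for $t\le1$ the left-hand side is $q(t)v+tq(t)(1-v)$. For $t\ge1$ it is $tq(t)\le v_1$, and $v_1\le1$. Since $u_{j+1}=u_j+v_1(1-u_j)$, it follows that

$$\mathbb E[Y_k\mid\mathcal F_k]-f_k\le D\,[v+v_1(1-v)]=D\sum_i\pi_iu_{N+1-i}=\Phi_k-f_k.\qquad\square$$

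We need two standard facts [16]. A nonnegative supermartingale converges almost surely to a finite limit. By Lévy's lemma, if the events $E_\nu$ are adapted to a filtration $(\mathcal G_\nu)$, then almost surely infinitely many of them occur whenever $\sum_\nu\mathbb P(E_\nu\mid\mathcal G_{\nu-1})=\infty$.

**Lemma 3.3.** *Suppose that (H0)–(H2) hold and $V\le1$.*

*(a) If $V<1$, then $\mathbb E\sum_{k\in\mathcal S}p_k\le(f_0-f_*)/(c_0\mu)$.*

*(b) Almost surely $f_{l(k)}$ has a finite limit $\bar f$ and, if $\mathcal S$ is infinite,*
$$\limsup_{k\in\mathcal S}\,(f_{k+1}+\mu p_k)\le\bar f.\tag{3.5}$$

*Proof.* By Lemma 3.2, $\Phi_k-f_*$ is a nonnegative supermartingale, so $\Phi_k\to\bar f$ almost surely. Telescoping gives

$$\mathbb E\sum_k(Y_k-\Phi_{k+1})\le f_0-f_*.$$

With (3.4) this proves (a). It also shows that $Y_k\to\bar f$ almost surely, which gives (3.5). Finally, $\Phi_k\le f_{l(k)}\le\max_{0\le j\le N}\Phi_{k-j}$ for $k\ge N$, so $f_{l(k)}\to\bar f$. □

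In particular, almost every run has $\sup_kf_k<\infty$, so Lemma 3.1 applies to it.

**Lemma 3.4.** *Suppose that (H0)–(H2) hold and $V\le1$. If $\mathbb P(\xi<1)>0$ or (H3) holds, then $f_k\to\bar f$ almost surely.*

*Proof.* **Case 1: $\mathbb P(\xi<1)>0$.** Choose $\rho\in(0,1)$ with $\mathbb P(\xi\le\rho)>0$. Fix $a>0$ and let

$$E_k:=\{D_k\ge a\ \text{ and }\ \xi_k,\dots,\xi_{k+N-1}\le\rho\}\in\mathcal F_{k+N}.$$

On $\{D_k\ge a\}$ we have $\mathbb P(E_k\mid\mathcal F_k)=\mathbb P(\xi\le\rho)^N$. Apply Lévy's lemma to each residue class modulo $N$. It shows that, almost surely, if $D_k\ge a$ infinitely often, then $E_k$ occurs infinitely often.

Suppose that $E_k$ occurs, and put $b_k:=\sup_{j\ge k}f_{l(j)}$. For $k\le j<k+N$, whether or not $j$ is successful, (3.3) gives

$$b_k-f_{j+1}\ge(1-\rho)(b_k-f_j).$$

Since $b_k-f_k\ge a$, we obtain $f_{l(k+N)}\le b_k-(1-\rho)^Na$. Both $b_k$ and $f_{l(k+N)}$ tend to $\bar f$, so this can happen only finitely often. Letting $a$ run through the positive rationals gives $D_k\to0$ almost surely.

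**Case 2: (H3) holds.** We adapt the backward induction of [12]. We may assume that the algorithm does not stop. Write $\mathcal S=\{k_0<k_1<\cdots\}$ and $\phi_i:=f_{k_i}$, so that $\phi_{i+1}=f_{k_i+1}$.

Suppose that $\phi_{i+1}\to\bar f$ along an infinite set of indices $i$. Along this set, (3.5) gives $p_{k_i}\to0$, then (3.2) gives $d_{k_i}\to0$, and then (3.1) gives $\phi_{i+1}-\phi_i\to0$. Hence $\phi_i\to\bar f$ along the same set.

Now $f_{l(k_{i+N})}=\phi_{i+j(i)}$ for some $j(i)\in\{0,\dots,N\}$, and these values tend to $\bar f$. On each infinite set $\{i:j(i)=j\}$, apply the preceding observation $j$ times. This gives $\phi_i\to\bar f$. □

**Theorem 3.5.** *Suppose that (H0)–(H2) hold and $V\le1$. Then, almost surely,*
$$\liminf_{k\to\infty}\|g_k\|=0.$$

*Proof.* Consider a run for which Lemma 3.3(b) holds, and suppose that $\|g_k\|\ge\epsilon>0$ for all large $k$. By Lemma 3.1 and (H0), the set $\mathcal S$ is infinite and $p_k\ge\underline p>0$ for all large $k$. Since $f_k$ changes only at successful iterations, (3.5) gives $\limsup f_k\le\bar f-\mu\underline p$. This contradicts $f_{l(k)}\to\bar f$. □

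**Theorem 3.6.** *Suppose that (H0)–(H2) hold and $V\le1$. If $\mathbb P(\xi<1)>0$ or (H3) holds, then, almost surely,*
$$\lim_{k\to\infty}\|g_k\|=0.$$

*Proof.* We may assume that the algorithm does not stop. Lemma 3.4 and (3.5) give $p_k\to0$ along $\mathcal S$. We finish with the usual argument [7].

Suppose that $\|g_i\|\ge2\epsilon>0$ for infinitely many $i$. For each such $i$, Theorem 3.5 provides a first index $j>i$ with $\|g_j\|<\epsilon$. If $i$ is large, every $k\in\mathcal S\cap[i,j)$ has $p_k<\beta\epsilon\bar\delta$, and hence $\delta_k<\bar\delta$ by (H0). Lemma 3.1(a) then gives $f_k-f_{k+1}\ge\mu_2\beta\epsilon\|d_k\|$. Summing, we find

$$\|x_j-x_i\|\le\frac{f_i-f_j}{\mu_2\beta\epsilon}\to0.$$

With $c:=\sup_kf_k$, we get $\epsilon\le\|g_j-g_i\|\le\omega_c(\|x_j-x_i\|)\to0$, a contradiction. □

Let $T_\epsilon:=\min\{k:\|g_k\|\le\epsilon\}$.

**Theorem 3.7.** *Suppose that (H0)–(H2) hold and $g$ is Lipschitz with constant $L$. Assume either that $V<1$, or that $V=1$ and (H3) holds. Then*

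$$\mathbb E\sum_{k\in\mathcal S}p_k\le C(f_0-f_*)\qquad\text{and}\qquad\mathbb E\,T_\epsilon=O(\epsilon^{-2})\quad\text{as }\epsilon\to0.$$

*The constant $C$ depends only on the law of $\xi$, the parameters of Algorithm 1 and the constants in the assumptions.*

*Proof.* If $V<1$, the first bound is Lemma 3.3(a). Suppose that $V=1$ and (H3) holds. For $k\in\mathcal S$ put $s_k:=f_{k+1}-f_k+\mu_1p_k$. By (3.1) and (3.2), $s_k\le Kp_k$ with $K:=\max\{1,\kappa/\beta'\}$. With $\rho:=1-\mu_1/(2K)\in(0,1)$, this gives

$$f_{k+1}-f_k+\tfrac12\mu_1p_k\le\rho s_k\le\rho\,\xi_kD_k.$$

So (3.3) holds with $\mu=\mu_1/2$ and the caps $\rho\xi_k$. It suffices to show that $\rho\xi$ has index less than one.

In the reset version that index is $\rho$. In the standard version, let $v_j'$ be the sequence (2.1) for $\rho\xi$. Convexity gives $\psi_v(\rho t)\le\rho\psi_v(t)$. If $j<N$ and $v_j'\le v_j$, then

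$$v'_{j+1}=v_j'+\sup_{t>0}q(t)\psi_{v_j'}(\rho t)\le(1-\rho)v_j'+\rho\sup_{t>0}\Gamma_t(v_j')\le(1-\rho)v_j'+\rho v_{j+1}.$$

By induction, $v_j'\le v_j$ and $1-v_j'\ge(1-\rho)^j$ for $j\le N$. Hence $v_N'<1$, and Lemma 3.3(a) applies.

For the second bound, Lemma 3.1 holds with $\bar\delta=\zeta\epsilon$, where $\zeta:=\min\{1/M,(1-\mu_2)\beta/\kappa\}$. Let $\epsilon\le\delta_0/\zeta$. Then $\delta_k\ge\gamma_1\zeta\epsilon$ for $k\le T_\epsilon$, and $p_k\ge\beta\gamma_1\zeta\epsilon^2$ for $k<T_\epsilon$. The number $S_\epsilon$ of successful iterations before $T_\epsilon$ therefore satisfies

$$\mathbb E\,S_\epsilon\le\frac{C(f_0-f_*)}{\beta\gamma_1\zeta\epsilon^2}.$$

The radius update gives $\gamma_1\zeta\epsilon\le\delta_0\gamma_3^{S_\epsilon}\gamma_1^{T_\epsilon-S_\epsilon}$. Taking logarithms yields $T_\epsilon=O(S_\epsilon+\log(1/\epsilon))$, with a deterministic constant. □

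We now return to the weight (1.4). The first corollary is immediate from Theorem 3.6 and the indices computed in Section 2.

**Corollary 3.8.** *Suppose that (H0)–(H2) hold, and let the $\eta_k\ge0$ be arbitrary. Then $\|g_k\|\to0$ almost surely in each of the following cases:*

*(a) the reset version with $w_k=\min\{\widehat\eta_k,1/U_k\}$, if (H3) holds;*

*(b) the reset version with $w_k=\min\{\widehat\eta_k,\eta/U_k\}$ and $0<\eta<1$;*

*(c) the standard version with $w_k=\min\{\widehat\eta_k,1/(NU_k)\}$ and $N\ge2$.*

The second corollary concerns the method of [13] as published.

**Corollary 3.9.** *Suppose that (H0)–(H3) hold and $w_k=\widehat\eta_k$, without a cap, where $0\le\eta_k\le\eta_{\max}\le1$. Then $\|g_k\|\to0$ in each of the following cases:*

*(a) $f_0\le0$;*

*(b) $f_0>0$ and $\eta_{\max}f_0\le f_*$;*

*(c) $f\ge0$, $g$ is Lipschitz with constant $L$, and $\eta_{\max}(1+A)\le1$, where $A:=L(L+M)\sigma^2$.*

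*Proof.* We verify (3.3) with $\xi\equiv1$, after which Theorem 3.6 applies. In cases (a) and (b), the inequality $f_{l(k)}\le f_0$ implies $\widehat\eta_k\le1$, which in turn gives $f_{l(k+1)}\le f_0$. Induction completes these cases.

In case (c), the inequality $f(x_k-g_k/L)\ge0$ gives $\|g_k\|^2\le2Lf_k$. For $k\in\mathcal S$ we thus have $f_k>0$ and

$$s_k:=f_{k+1}-f_k+\mu_1p_k\le\kappa\|d_k\|^2\le Af_k.$$

If $D_k\ge Af_k$, then $s_k\le D_k$. Otherwise $\widehat\eta_k\le\eta_{\max}(1+A)\le1$, and acceptance again gives $s_k\le D_k$. □

## 4. Sharpness of the Conditions

All examples in this section use positive definite models and exact solutions of (1.2), so (H0) holds with $\beta=\frac12$. They take $n(k)$ as large as the version in question permits.

**Theorem 4.1.** *Suppose that $V>1$ and $\gamma_3>1$, and let $\alpha\in(0,1)$. There are a coercive function $f\in\mathcal C^2(\mathbb R^2)$ with Lipschitz gradient, a point $x_0$, and a rule that selects $B_k$ from a finite set using only the past, with the following properties. Algorithm 1 with $w_k=\xi_k$ satisfies (H0)–(H3). With probability at least $1-\alpha$, the norm $\|g_k\|$ is a positive constant and $f_k\to\infty$.*

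*Proof.* **Constants.** Let $J$ be the first index with $v_J>1$. Then $J\le N$, and $J=1$ in the reset version. Choose $t_J$ with $\Gamma_{t_J}(v_{J-1})>1$. For $j<J$, choose $t_j$ so that $\Gamma_{t_j}(v_{j-1})$ is close to $v_j$. The maps $\Gamma_t$ are nondecreasing and 1-Lipschitz, so we can arrange that the numbers

$$b_0:=0,\qquad b_j:=\Gamma_{t_j}(b_{j-1})$$

satisfy $0\le b_j\le1$ for $j<J$, and $b_J>1$. Choose positive integers $r$ and $H$ with

$$\gamma_3^r\gamma_1^J\ge1,\qquad(b_J-1)H\ge2J+r+1.$$

Put $A:=(H+J)\max\{1,t_1,\dots,t_J\}$, and choose $h>0$ with $h\sqrt{A^2+4}\le\gamma_1^J\delta_0$.

**Objective and steps.** Let

$$f(u,y):=\varphi(u/h)+\tfrac12(y/h)^2,\qquad\varphi(u):=|u|-\frac{\sin(2\pi|u|)}{2\pi}.$$

Since $\varphi''(u)=2\pi\sin(2\pi|u|)$, this function has the stated properties. For an integer $i\ge0$, say that the points $h(i,\pm1)$ have *level* $i$. At these points $f=i+\frac12$ and $g=(0,\pm1/h)$.

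For an integer $a$ with $|a|\le A$ and $i+a\ge0$, a *move by $a$* is the step $d=h(a,\mp2)$. It leads to level $i+a$ and satisfies $g^Td=-2$. The matrix

$$B:=\tfrac12gg^T+I-\frac{dd^T}{\|d\|^2}$$

is positive definite and satisfies $Bd=-g$. So $d$ solves (1.2) whenever $\delta_k\ge\gamma_1^J\delta_0$, and then $p_k=1$. The move is accepted exactly when $a+\mu_1\le\xi_kD_k$. If $a\le-1$, then $\widehat r_k\ge1$.

**The rule.** The iterations are grouped into rounds. A round starts with radius $\delta_0$ at a level $z\ge z_*:=H+J+r$ and has three stages.

1. Move by $-H$.
2. For $j=J,\dots,1$, let $G$ be the positive part of $z$ minus the current level, and try the move by $\lfloor t_jG\rfloor-1$.
3. Make $r$ moves by $-1$.

Each move in stage 2 is at least $-1$. Hence $G\le H+J$, all moves are bounded by $A$, and the level stays nonnegative. The radius stays at least $\gamma_1^J\delta_0$, and stage 3 restores it to $\delta_0$.

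If a round ends below level $z_*$, use $B_k=I$ from then on. Only finitely many positive definite matrices occur, so (H2) and (H3) hold.

**Drift.** During stage 2 the initial value of the round is still in memory, so $D_k\ge G$. We claim that, with $j$ trials left and gap $G$, the conditional expected gain in level during the rest of stage 2 is at least $b_jG-2j$.

This is trivial for $j=0$. For $j\ge1$, write $t=t_j$, $b=b_{j-1}$ and $a=\lfloor tG\rfloor-1$. If the move is rejected, the induction hypothesis gives an expected gain of at least $bG-2j$. If it is accepted, then $a\ge tG-2$ and the new gap is at least $(1-t)_+G$. The expected gain is then at least

$$tG-2+b(1-t)_+G-2(j-1)=[b+\psi_b(t)]G-2j.$$

The move is accepted whenever $\xi_k\ge t$, because then $\xi_kD_k\ge tG\ge a+1$. Since $\psi_b(t)\ge0$, the expected gain is at least $\Gamma_t(b)G-2j$. This proves the claim.

The change $X$ of level over a round therefore has conditional mean at least $(b_J-1)H-2J-r\ge1$. It is also bounded by a deterministic constant. For a small fixed $\lambda>0$, the inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$ gives

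$$\mathbb E[e^{-\lambda X}\mid\text{past}]\le1-\lambda/2.$$

Let $z_\nu$ be the level after $\nu$ rounds, and let $\tau$ be the first $\nu$ with $z_\nu<z_*$. Then $e^{-\lambda z_{\nu\wedge\tau}}$ is a supermartingale, so

$$\mathbb P(\tau<\infty)\le e^{-\lambda(z_0-z_*)}.$$

This is at most $\alpha$ if $x_0$ has a large enough level $z_0$. Moreover,

$$\mathbb E\big[e^{-\lambda z_\nu}\mathbf 1_{\{\tau>\nu\}}\big]\le(1-\lambda/2)^\nu,$$

which is summable. Hence $z_\nu\to\infty$ almost surely on $\{\tau=\infty\}$. On this event $\|g_k\|=1/h$ for all $k$, and $f_k\to\infty$. □

The alternative in Theorem 3.6 cannot be dropped either.

**Theorem 4.2.** *Suppose that $\mathbb P(\xi<1)=0$, and let $f(x)=x^2/2$. There are $x_0$ and numbers $B_k\in(0,1]$ such that Algorithm 1 with $w_k=\xi_k$ satisfies (H0)–(H2), but $\limsup|g_k|>0$ almost surely.*

*Proof.* Put

$$a_j:=\tfrac13\delta_0\big(1+(1-\mu_2)2^{-j}\big),\qquad b_j:=a_j-a_{j+1}.$$

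Take $x_0:=a_0$, $B_{2j}:=a_j/(a_j+b_j)$ and $B_{2j+1}:=b_j/a_j$. The unconstrained model minimizers lead from $a_j$ to $-b_j$, and from $-b_j$ to $a_{j+1}$. These steps are shorter than $\delta_0$. Since $w_k\ge1$,

$$\widehat r_{2j}\ge\frac{a_j^2-b_j^2}{a_j(a_j+b_j)}=1-\frac{b_j}{a_j}\ge\mu_2,\qquad\widehat r_{2j+1}\ge\frac{a_j^2-a_{j+1}^2}{a_jb_j}\ge1.$$

So all steps are accepted and the radius stays at $\delta_0$. Therefore $g_{2j}=a_j\to\delta_0/3$. □

Finally, among conditions that involve only $f_0$, $f_*$ and $\eta_{\max}$, those of Corollary 3.9(a) and (b) are best possible.

**Proposition 4.3.** *Let $\eta_{\max}\in(0,1]$, $f_0>0$ and $f_*<\eta_{\max}f_0$. There is a smooth function on $\mathbb R$ with initial value $f_0$ and minimum $f_*$ on which the uncapped method with $\eta_k\equiv\eta_{\max}$ satisfies (H0)–(H3) and cycles between two nonstationary points.*

*Proof.* Choose $b$ with $\max\{f_*,0\}<b<\eta_{\max}f_0$, and let $\varepsilon>0$. Take a smooth coercive $f$ with minimum $f_*$ that is quadratic outside a compact interval and satisfies

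$$f(0)=f_0,\qquad f(\delta_0)=b,\qquad f'(0)=-\varepsilon,\qquad f'(\delta_0)=\varepsilon.$$

With $x_0=0$ and $B_k=\varepsilon/\delta_0$, the steps alternate between $0$ and $\delta_0$, and $p_k=\varepsilon\delta_0/2$. The numerators of $\widehat r_k$ are $f_0-b$ and $(\eta_{\max}f_0/b-1)(f_0-b)$. Both are positive and independent of $\varepsilon$, so $\widehat r_k\ge1$ for all $k$ when $\varepsilon$ is small. □

## 5. Concluding Remarks

The extended nonmonotone term of [13] does not guarantee convergence as published. Under (H0)–(H2) and for $\gamma_3>1$, a time-independent random cap guarantees $\liminf\|g_k\|=0$ for all weights below it exactly when $V\le1$. It guarantees $\|g_k\|\to0$ exactly when, in addition, $\mathbb P(\xi<1)>0$ or the step bound (H3) is imposed. In the reset version, $1/U$ is the largest admissible cap.

Necessity is meant in the worst case over the models allowed by the assumptions, so a particular quasi-Newton update may tolerate larger caps. We give no complexity bound for $V=1$ without (H3), and we have not tested the capped method numerically.
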